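\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MD}{\mathsf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Exact Sampling of Gibbs Measures without Unbiased Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact samplers for Gibbs measures with simulated losses start from an unbiased estimator of the loss or of its gradient. The Wasserstein and Kolmogorov--Smirnov losses cannot be estimated without bias from a fixed number of pseudo-observations. We ask whether their Gibbs measures can still be sampled exactly, by an algorithm that is valid for every black-box simulator. Cost is the number $N$ of simulator calls; arithmetic is not counted. We construct such a sampler for the squared 2-Wasserstein loss on a cube of any dimension, with two or more distinct observations. If the simulator has Lipschitz densities that are positive inside the cube, uniformly in the parameter, then every moment of $N$ of order below $5/4$ is finite, and no exact sampler has a finite moment of order above $5/4$. The Kolmogorov--Smirnov loss also has an exact sampler, but under a transversality condition the threshold is $1$ and every exact sampler has infinite mean cost. Finally, consider powers $0<\gamma\le2$ of bounded, countably generated integral probability metrics. Such a loss can be sampled at finite mean cost for all data and all simulators if and only if it is a squared maximum mean discrepancy.
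\end{abstract}

\noindent\textbf{Keywords:} Generalised Bayes, Simulation-based inference, Optimal transport, Bernoulli factories.

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, one can base inference on a Gibbs measure whose loss is a distance between the model and the data. The distance is itself intractable. Replacing it inside Markov chain Monte Carlo (MCMC) by an estimate built from pseudo-observations changes the distribution being sampled.

Frazier, Knoblauch, Jewson and Drovandi (2024) bound this error and show how to avoid it. Given a suitably bounded unbiased estimator of the gradient of the loss, their zig-zag process leaves the intended Gibbs measure invariant. For the squared maximum mean discrepancy (MMD), two pseudo-observations per step are enough. They conclude that losses with unbiased gradient estimators should be preferred. This leaves out other distances that motivate their work, notably the Wasserstein distance (Bernton et al., 2019) and general integral probability metrics (Legramanti et al., 2025). Is unbiasedness a requirement of one algorithm, or of exact sampling as such?

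We answer this question for samplers that treat the simulator as a black box, counting only simulator calls. The answer has three parts.

First, unbiasedness is not needed. On a cube of any dimension, the Gibbs measure of the squared 2-Wasserstein loss has a sampler that is exact for every simulator. For simulators with uniformly Lipschitz and locally positive densities, its expected cost is finite. The cost has finite moments of every order below $5/4$, and no exact sampler improves on this exponent (Theorem~\ref{thm:wass}).

Second, the Wasserstein loss is close to the limit of what is possible. The Kolmogorov--Smirnov loss, and transport losses for simulators with finitely many outcomes, have kinks. If the model crosses the kinks transversally, exact samplers exist but all have infinite expected cost (Theorem~\ref{thm:kink}). This already happens in the Bernoulli model.

Third, unbiasedness does become necessary if finite expected cost is required for all data and all simulators. Among powers $0<\gamma\le2$ of bounded, countably generated integral probability metrics, only squared MMDs meet this requirement (Theorem~\ref{thm:mmd}). Within this family, a loss that can always be sampled at finite expected cost has an unbiased estimator based on two pseudo-observations.

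Section~\ref{sec:setup} describes the problem and earlier work. Section~\ref{sec:lower} gives a lower bound for all samplers, and Section~\ref{sec:upper} constructs our sampler. Section~\ref{sec:app} applies both to the three families of losses. All proofs are in the supplement.

\section{Motivation and Setup}\label{sec:setup}

The data $y_1,\dots,y_n\in\Y$ are fixed, and $\Pn$ is their empirical measure. The spaces $\Y$ and $\Theta$ are standard Borel, and $Qf=\int f\,\dt Q$.

\subsection{Gibbs Measures and Exact Samplers}

A \emph{simulator} is a Markov kernel $\bP=(P_\theta)_{\theta\in\Theta}$ from $\Theta$ to $\Y$. A \emph{loss} is a bounded measurable functional $\MD$ of a probability measure on $\Y$, which may depend on the data. For a learning rate $\omega>0$ and a prior $\pi$ that is not a point mass, the Gibbs measure is
\[
\Pi_{\bP}(\dt\theta)\propto\exp\{-\omega\MD(P_\theta)\}\,\pi(\dt\theta).
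\]

A \emph{procedure} knows $\pi$, $\omega$ and $\MD$, and has its own source of randomness. It chooses $\theta_1,\theta_2,\dots$ adaptively and receives a fresh pseudo-observation $u_i\sim P_{\theta_i}$ after each choice. It stops after $N$ calls and returns $\vartheta\in\Theta$. Its rules may be any universally measurable maps.

\begin{definition}
A procedure is an \emph{exact sampler} if, for every simulator $\bP$, it stops almost surely and $\vartheta\sim\Pi_{\bP}$.
\end{definition}

Thus assumptions on the simulator may affect the cost of an exact sampler, but never its validity.

\subsection{Motivating Examples}

\subsubsection{The Wasserstein loss}
Let $\Y=[0,1]^q$, and let the data be $n\ge2$ distinct points. By Kantorovich duality, the squared 2-Wasserstein distance to the data is
\begin{equation}\label{eq:wass}
\MD(Q)=W_2^2(Q,\Pn)=\max_{g\in\mathbb R^n}Q\psi_g,\qquad
\psi_g(u)=\min_i\{|u-y_i|^2-g_i\}+\frac1n\sum_{i}g_i .
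\end{equation}

\subsubsection{Maxima of finitely many expectations}
For bounded measurable functions $f_1,\dots,f_D$ with $D\ge2$, let
\begin{equation}\label{eq:max}
\MD(Q)=\max_{j\le D}Qf_j .
\end{equation}
The Kolmogorov--Smirnov distance to $\Pn$ has this form, since it suffices to compare distribution functions at, and just before, each observation. So do the total variation distance to $\Pn$ and, when $\Y$ is finite, every optimal transport cost.

\subsubsection{Integral probability metrics}
Let $\mathcal F$ be a countable, uniformly bounded class of measurable functions, not all constant. For $\gamma>0$, let
\begin{equation}\label{eq:ipm}
\MD(Q)=d_{\mathcal F}(Q,\Pn)^\gamma,\qquad d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf| .
\end{equation}
We call $d_{\mathcal F}$ an MMD if there is a bounded, measurable, positive semi-definite kernel $k$ with $d_{\mathcal F}(P,Q)^2=\iint k\,\dt(P-Q)\,\dt(P-Q)$ for all $P$ and $Q$.

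\subsection{Research Gap}

A loss with an unbiased estimator based on $r$ pseudo-observations has the form $\int f\,\dt Q^{\otimes r}$ (Halmos, 1946). When $f$ is bounded, we call this a \emph{polynomial of degree at most $r$}. The squared MMD is a polynomial, but the losses above generally are not. The resulting bias is studied by Bellemare et al.\ (2017) and Bi\'nkowski et al.\ (2018).

Work since Frazier et al.\ (2024) has not removed this restriction. The correction of Lu et al.\ (2026) uses unbiased block estimates of the loss, and is exact when they are Gaussian. The high-accuracy samplers of Chen et al.\ (2026) use unbiased values or gradients. Stumpf-F\'etizon and Gon\c calves (2025) need bounded unbiased estimators of likelihood factors. In their Wasserstein example, Zhao and Tang (2026) define the target through a fixed bank of simulated variables.

Randomised multilevel methods remove the bias from many non-polynomial functionals, including values of stochastic programmes (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Their output is in general unbounded. No generic algorithm turns such output into a non-negative unbiased estimate of $\exp(-\omega\MD)$ (Jacob and Thiery, 2015), so these methods do not by themselves give a sampler.

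We make two general contributions.
\begin{itemize}
\item[\textbf{C.1}] We bound the cost of every exact sampler from below, at a single given simulator, by the roughness of the target there. The bound is precise enough to decide the borderline case of a finite mean.
\item[\textbf{C.2}] We construct an exact sampler whose cost adapts to the smoothness of the loss at the given simulator, without being told that smoothness.
\end{itemize}

\section{Lower bounds for sampling with estimated losses}\label{sec:lower}

\subsection{Maintained Assumptions}

An \emph{$(M,\epsilon)$-perturbation} of $\bP$ is a family of simulators
\[
\dt P^z_\theta=(1+h'_\theta+zh_\theta)\,\dt P_\theta,\qquad z=0,1,\dots,J .
\]
Here $h_\theta(u)$ and $h'_\theta(u)$ are jointly measurable. Each has $P_\theta$-mean zero, $L^2(P_\theta)$ norm at most $M\epsilon$, and supremum norm at most $M\sqrt\epsilon$. For fixed $J$ and $M$ and small $\epsilon$, the $P_\theta^z$ are probability measures. Write
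\[
\D^J\varphi(z)=\sum_{z=0}^J(-1)^{J-z}\binom Jz\varphi(z)
\]
for the $J$-th difference in $z$.

\begin{definition}
Let $s>0$, and let $J>2s$ be an integer. The target is \emph{$(J,s)$-rough at $\bP$} if there are $M,c>0$ such that, for every small $\epsilon$, some $(M,\epsilon)$-perturbation and some measurable $A\subset\Theta$ satisfy $|\D^J\Pi_{\bP^z}(A)|\ge c\epsilon^s$.
\end{definition}

\subsection{Main Result}

\begin{theorem}\label{thm:lower}
(i) If the target is $(J,s)$-rough at $\bP$, then every exact sampler satisfies
\[
\E_{\bP}\big[N^{s/2}\{\log(N+2)\}^{s/2-1}\big]=\infty .
\]
In particular, $\E_{\bP}N^\alpha=\infty$ for $\alpha>s/2$, and $\E_{\bP}N=\infty$ if $s\le2$.

(ii) Suppose the target is $(J,s)$-rough at $\bP$ for all large $J$, and let $\alpha>s/2$ and $\eta>0$. There is $c>0$ such that the following holds for all large $t$. Every procedure that makes at most $t$ calls has total variation error at least $ct^{-\alpha}$ under some simulator $\mathbf Q$ with $|\dt Q_\theta/\dt P_\theta-1|\le\eta$.
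\end{theorem}

\subsection{Ramifications}

Part (i) concerns the cost at $\bP$ itself, and is not a worst-case statement. The logarithm disappears at $s=2$, which is the case needed for Theorems~\ref{thm:kink} and~\ref{thm:mmd}.

Part (ii) covers MCMC. Take a chain with arbitrary auxiliary variables that uses at most $b$ black-box calls per iteration, started from a law that does not depend on the simulator. After $t$ iterations, its $\theta$-coordinate is the output of a procedure with at most $bt$ calls. Under the hypothesis of part (ii), it cannot converge geometrically to the Gibbs measure with constants that are uniform over these nearby simulators.

\section{Exact sampling without unbiased losses}\label{sec:upper}

\subsection{Maintained Assumptions}

Let $\mathcal A$ be a pointwise measurable class of subsets of $\Y$ with finite Vapnik--Chervonenkis (VC) dimension $V$. Define the pseudo-metric
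\[
\rho(P,Q)=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big| .
\]
For $A\in\mathcal A$ and $\rho=\rho(P,Q)$,
\begin{equation}\label{eq:root}
|Q(A)-P(A)|\le\min\big\{2\rho,\ 2\rho\sqrt{P(A)}+\rho^2\big\}.
\end{equation}
The second bound records that small sets are estimated more accurately than large ones.

\begin{assumption}\label{ass:lip}
For some such class $\mathcal A$ and some $K<\infty$, $|\MD(P)-\MD(Q)|\le K\rho(P,Q)$ for all $P,Q$.
\end{assumption}

\begin{definition}
The loss is \emph{$(r,s)$-smooth at $P$ with constant $B$} if some polynomial $F$ of degree at most $r$ satisfies $|\MD(Q)-F(Q)|\le B\rho(Q,P)^s$ for all $Q$.
\end{definition}

The polynomial may depend on $P$, and the loss may have kinks arbitrarily close to $P$.

\subsection{The sampler}

We identify a sample with its empirical measure. For a function $\phi$ of samples, let $S_j\phi(x)$ be the average of $\phi$ over all subsamples of $x$ of size $2^j$. Fix an integer $r\ge1$, and let $a_0,\dots,a_{r-1}$ solve the Vandermonde system $\sum_ia_i2^{ij}=\1\{j=0\}$, $j=0,\dots,r-1$. On samples of size $2^l$, $l\ge r$, define the jackknife estimates and their increments by
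\[
T_l=\sum_{i=0}^{r-1}a_iS_{l-i}\MD,\qquad \Delta_r=T_r,\qquad \Delta_l=T_l-S_{l-1}T_{l-1}\quad(l>r).
\]
For $r=2$, $T_l$ is twice the plug-in loss minus its average over half-samples.

Put $\epsilon_l=\{(V+1)(l+2)2^{-l}\}^{1/2}$ and $\delta_l=\sum_{j\ge l}\epsilon_j$. For a sample $x$ of size $2^l$, let
\begin{equation}\label{eq:w}
w_l(x)=(1+2^{1-l})\sum_{j>l}\sup\big\{|\Delta_j(x')|:\ x'\in\Y^{2^j},\ \rho(x',x)\le\delta_l\big\}.
\end{equation}
This bounds all the corrections that larger samples resembling $x$ could still require. Fix a positive constant $W\ge\sup(|T_r|+w_r)$. Set $\bar w_r=W$, and $\bar w_l=S_{l-1}w_{l-1}$ for $l>r$. Lemma~\ref{lem:est} shows that these quantities are finite and that $\bar w_l\ge w_l+|\Delta_l|$.

\begin{algo}[Bounded estimator of $\MD(P_\theta)/W$]\label{alg:est}
Start with $l=r$ and an empty sample.
\begin{enumerate}
\item Extend the sample to size $2^l$ with draws from $P_\theta$, and evaluate $\Delta_l$, $w_l$ and $\bar w_l$ on it.
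\item With probability $w_l/\bar w_l$, increase $l$ by one and return to step 1. With probability $|\Delta_l|/\bar w_l$, output $\xi=\operatorname{sign}(\Delta_l)$. With the remaining probability, output $\xi=0$. Here $0/0=0$.
\end{enumerate}
\end{algo}

\begin{algo}[Sampler for $\Pi_{\bP}$]\label{alg:samp}
Repeat the following until a value is returned.
\begin{enumerate}
\item Draw $\theta\sim\pi$.
\item Draw $\nu\sim\operatorname{Poisson}(2\omega W)$, and obtain $\xi_1,\dots,\xi_\nu$ from independent runs of Algorithm~\ref{alg:est} at $\theta$. Return $\theta$ with probability $\prod_{j\le\nu}\{(1-\xi_j)/2\}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:lip}, Algorithm~\ref{alg:samp} is an exact sampler. Suppose also that $s\ge1$ and that, for $\pi$-almost every $\theta$, the loss is $(r,s)$-smooth at $P_\theta$ with constant $B(\theta)$, where $\int B\,\dt\pi<\infty$. Then $\E_{\bP}N^\alpha<\infty$ for every $0<\alpha<s/2$.
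\end{theorem}

Rejection from the prior can take a number of rounds that is exponential in $\omega$. Algorithm~\ref{alg:est} can also drive an exact Barker chain, with a proposal that is reversible for the prior. Put $m=\lceil\omega W\rceil$. Step 2 of Algorithm~\ref{alg:samp}, run with $\omega/m$ in place of $\omega$, succeeds with probability $\exp[-(\omega/m)\{W+\MD(P_\theta)\}]\ge e^{-2}$. The two-coin algorithm (Gon\c calves et al., 2017) then gives a coin with $1/m$ of the required log-odds. A simple random walk driven by this coin and stopped at $\pm m$ multiplies the log-odds by $m$, in at most $m^2$ expected steps. An iteration therefore takes $O(m^2)$ expected runs of Algorithm~\ref{alg:est}.

\subsection{Relation to previous results}

Algorithm~\ref{alg:est} is a Bernoulli factory (Keane and O'Brien, 1994) whose input is an arbitrary distribution. For a single coin, Nacu and Peres (2005) related running times to smoothness. Holtz et al.\ (2011) showed that H\"older smoothness of non-integer order $s$ corresponds to tails of order $t^{-s/2}$, uniformly in the bias of the coin. Paes Leme and Schneider (2023) treat finitely many coins.

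Our stopping rule is the reverse-time martingale scheme of \L atuszy\'nski et al.\ (2011). The weights $a_i$ are those of the generalised jackknife (Schucany et al., 1971), and Algorithm~\ref{alg:samp} uses the Poisson estimator (Beskos et al., 2006). The new ingredients are the envelope \eqref{eq:w} and its use with the metric $\rho$. Together they need smoothness at only one point of an infinite-dimensional space. This matters because the Wasserstein loss is not smooth globally. Theorem~\ref{thm:lower} is a change-of-measure bound in the tradition of Wolfowitz (1947), and it too requires no uniformity.

\section{Applications}\label{sec:app}

\subsection{The Wasserstein Loss}

\begin{assumption}\label{ass:reg}
Each $P_\theta$ has a density $p_\theta$ on $[0,1]^q$. The densities have a common Lipschitz constant, and $\inf_\theta\min_{u\in[\eta,1-\eta]^q}p_\theta(u)>0$ for every $\eta\in(0,1/2)$.
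\end{assumption}

\begin{theorem}\label{thm:wass}
Consider the loss \eqref{eq:wass}, in any dimension $q\ge1$ and with $n\ge2$ distinct observations. Algorithm~\ref{alg:samp} with $r=2$ is an exact sampler. If $\bP$ satisfies Assumption~\ref{ass:reg}, then:
\begin{enumerate}
\item[(i)] this sampler has $\E_{\bP}N^\alpha<\infty$ for all $0<\alpha<5/4$, and in particular finite expected cost;
\item[(ii)] every exact sampler has $\E_{\bP}N^\alpha=\infty$ for all $\alpha>5/4$;
\item[(iii)] the conclusion of Theorem~\ref{thm:lower}(ii) holds for all $\alpha>5/4$.
\end{enumerate}
\end{theorem}

The sampler does not use the constants in Assumption~\ref{ass:reg}, and no continuity in $\theta$ is needed.

The exponent can be read as follows. With $t$ pseudo-observations, the boundaries of the optimal transport cells are located to within $t^{-1/2}$. About $t^{1/2}$ points fall in this uncertain strip, so its empirical mass fluctuates by $t^{-3/4}$. This is the order of the remainder for sample quantiles in Bahadur (1966). Reassigning that mass costs $t^{-1/2}$ per unit, which changes the loss by $t^{-5/4}$. The larger fluctuations are linear or quadratic in the sample, and the jackknife accounts for them. The lower bound shows that no polynomial accounts for this one.

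\subsection{Kolmogorov--Smirnov and Discrete Transport Losses}

For the loss \eqref{eq:max}, let $\Gamma(\theta)$ be the gap between the largest and the second largest of the numbers $P_\theta f_j$.

\begin{assumption}\label{ass:kink}
There are $c,C>0$ and a measurable $\Theta_0\subset\Theta$ such that, for all small $t>0$:

\noindent(i) $\pi(\Gamma\le t)\le Ct$;

\noindent(ii) on $\Theta_0$, $\Var_{P_\theta}(f_1-f_2)\ge c$, and $P_\theta f_1\ge P_\theta f_j+c$ for $j\ge3$;

\noindent(iii) $\pi\{\theta\in\Theta_0:\ t/2\le P_\theta(f_1-f_2)\le t\}\ge ct$.
\end{assumption}

The assumption says that the model meets a kink of the loss, and passes through kinks at non-zero speed. For example, take $\Y=\{0,1\}$, $P_\theta=\operatorname{Bernoulli}(\theta)$, a uniform prior, and data with mean $\bar y\in(0,1)$. The Kolmogorov--Smirnov, total variation and squared 2-Wasserstein losses all equal $|\theta-\bar y|$. The assumption holds with $f_1(u)=\bar y-u=-f_2(u)$ and $\Theta_0$ a small interval around $\bar y$.

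\begin{theorem}\label{thm:kink}
For the loss \eqref{eq:max}, Algorithm~\ref{alg:samp} with $r=1$ is an exact sampler. Under Assumption~\ref{ass:kink}, it has $\E_{\bP}N^\alpha<\infty$ for all $0<\alpha<1$, and every exact sampler has $\E_{\bP}N=\infty$.
\end{theorem}

\subsection{A Characterisation of the MMD}

\begin{theorem}\label{thm:mmd}
For the loss \eqref{eq:ipm} with $0<\gamma\le2$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every data set, some exact sampler has $\E_{\bP}N<\infty$ for every simulator $\bP$.
\item[(b)] $\gamma=2$ and $d_{\mathcal F}$ is an MMD.
\item[(c)] For every data set, the loss has a bounded unbiased estimator based on two pseudo-observations.
\end{enumerate}
\end{theorem}

Statement (a) mentions no kernel, gradient or particular algorithm, and it does not ask for a bound that is uniform in $\bP$. It nevertheless forces the geometry of the loss to be that of a Hilbert space. The proof uses (a) only at a simulator that fits the data perfectly. Other losses can therefore have finite expected cost on restricted classes of simulators, as in Theorem~\ref{thm:wass}.

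\section{Discussion}

Exact sampling from a black-box simulator extends beyond losses with fixed-sample unbiased estimators. For the losses studied here, the price is a heavy-tailed simulation cost. The critical moment is $5/4$ for the Wasserstein loss under Assumption~\ref{ass:reg}, and $1$ for maxima of expectations under Assumption~\ref{ass:kink}. Theorem~\ref{thm:mmd} gives a reason to prefer kernel losses that does not depend on any one algorithm.

The results have three limitations. First, we count simulator calls only. We give no efficient way to evaluate the subsample averages or the suprema in \eqref{eq:w}, and we do not track constants as $n$ grows. Second, the lower bounds concern black-box access. They do not cover algorithms that evaluate a density or differentiate a generator, as the zig-zag sampler of Frazier et al.\ (2024) does. Third, Theorem~\ref{thm:wass} treats the quadratic cost on a cube. Other costs and sliced distances remain open.

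\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37.

Bellemare, M. G., et al.\ (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Bernton, E., P. E. Jacob, M. Gerber and C. P. Robert (2019). Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B} 81.

Beskos, A., O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68.

Bi\'nkowski, M., D. J. Sutherland, M. Arbel and A. Gretton (2018). Demystifying MMD GANs. \emph{ICLR}.

Blanchet, J. H. and P. W. Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}.

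Chen, F., S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

Frazier, D. T., J. Knoblauch, J. Jewson and C. Drovandi (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Gon\c calves, F. B., K. \L atuszy\'nski and G. O. Roberts (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. arXiv:1709.07710.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Holtz, O., F. Nazarov and Y. Peres (2011). New coins from old, smoothly. \emph{Constr. Approx.} 33.

Jacob, P. E. and A. H. Thiery (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43.

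Keane, M. S. and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4.

Kitagawa, J., Q. M\'erigot and B. Thibert (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.} 21.

\L atuszy\'nski, K., I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms} 38.

Legramanti, S., D. Durante and P. Alquier (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \emph{Ann. Statist.} 53.

Lu, Y., J. E. Lee and G. K. Nicholls (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

Nacu, \c S. and Y. Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

Paes Leme, R. and J. Schneider (2023). Multiparameter Bernoulli factories. \emph{Ann. Appl. Probab.} 33.

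Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.

Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.

Stumpf-F\'etizon, T. and F. B. Gon\c calves (2025). Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18.

Zhao, W. and R. Tang (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.
\par}

\newpage
\appendix
\part*{Supplement}

Constants $c,C>0$ may change from line to line.

\section{Proofs of Main Results}

\subsection{Lemmas}

\begin{lemma}\label{lem:diff}
Fix $J$ and $M$, and write $\lambda=\log(1/\epsilon)$. There is $C=C(J,M)$ such that, for all small $\epsilon$, every $(M,\epsilon)$-perturbation, every procedure and every measurable $A$,
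\[
\big|\D^J{\Pr}_{\bP^z}(\vartheta\in A)\big|\le C\,\E_{\bP}\min\{1,(N\epsilon^2\lambda)^{J/2}\}+C(\sqrt\epsilon\lambda)^J .
\]
\end{lemma}

\begin{proof}
Let $T=\lfloor1/(\epsilon^2\lambda)\rfloor$, $\tau=\min(N,T)$ and $b_t=\epsilon\sqrt{t\lambda}+\sqrt\epsilon\lambda$. For small $\epsilon$ and $t\le T$, we have $b_t\le2$. Put $X_i=h_{\theta_i}(u_i)$ and $X'_i=h'_{\theta_i}(u_i)$ for $i\le N$, and $X_i=X'_i=0$ afterwards. Let $G$ be the event that, for all $t\le T$,
\[
\Big|\sum_{i\le t}X_i\Big|\le C_0b_t,\qquad\sum_{i\le t}X_i^2\le C_0b_t^2,
\]
and that the same bounds hold for $X'$.

We use Freedman's (1975) inequality. A martingale started at zero, with increments bounded by $a$ and total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2ax)\}$.

Under any $\bP^z$, the conditional mean and second moment of $X_i$ are $O(\epsilon^2)$. Up to time $t\le T$ they sum to $O(t\epsilon^2)$, and $t\epsilon^2\le\min(b_t,b_t^2)$. For the centred sum of the $X_i$ we have $a=O(\sqrt\epsilon)$ and $v=O(t\epsilon^2)$. For the centred sum of the $X_i^2$ we have $a=O(\epsilon)$ and $v=O(t\epsilon^3)$. Take $x=C_0b_t/2$ in the first case and $x=C_0b_t^2/2$ in the second. In both, $x/a$ and $x^2/v$ exceed any given multiple of $\lambda$ once $C_0$ is large. The same holds for $X'$. A union bound over $t\le T\le\epsilon^{-2}$ gives $\Pr_{\bP^z}(G^c)\le\epsilon^J$ for a suitable $C_0(J,M)$.

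Include the procedure's own randomness in the initial $\sigma$-field. The likelihood ratio of the history up to time $\tau$ is then $\Lambda(z)=\prod_{i\le\tau}(1+X'_i+zX_i)$. For complex $\zeta$, $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$. So on $G$, for complex $z$,
\[
|\Lambda(z)|^2\le\exp\{2C_0b_\tau(1+|z|)+2C_0b_\tau^2(1+|z|^2)\}.
\]
Hence $|\Lambda|\le C$ on the disc $|z|\le J+1/b_\tau$. Cauchy's estimate gives $|\Lambda^{(J)}|\le Cb_\tau^J$ on $[0,J]$, and therefore $|\D^J\Lambda(z)|\le Cb_\tau^J$.

The events $G$, $\{N>T\}$ and $\{N\le T,\vartheta\in A\}$ are determined by the history up to $\tau$. Thus
\[
{\Pr}_{\bP^z}(\vartheta\in A)=\E_{\bP}[\Lambda(z);\,G,\,N\le T,\,\vartheta\in A]+e_z,
\]
where
\[
0\le e_z\le\E_{\bP}[\Lambda(z);\,G,\,N>T]+\epsilon^J\le C\,{\Pr}_{\bP}(N>T)+\epsilon^J .
\]
Take the $J$-th difference. The claim follows because $b_N^J\le C(N\epsilon^2\lambda)^{J/2}+C(\sqrt\epsilon\lambda)^J$, and $N\epsilon^2\lambda>1$ when $N>T$.
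\end{proof}

In the next three lemmas, constants may depend on $r$, $s$, $V$, $K$ and $W$, but not on $P$ or $B$. Note that $\delta_l\asymp\epsilon_l\asymp(l2^{-l})^{1/2}$ for $l\ge1$.

\begin{lemma}\label{lem:sub}
(i) If $x'$ is a uniformly chosen half of a fixed sample $x$ of size $2^{l+1}$, then $\Pr\{\rho(x',x)>\epsilon_l\}\le2^{-l-1}$.

(ii) Let $s\ge1$. If $x'$ is a uniformly chosen subsample of size $2^l$ from a fixed $x$ of size $2^j$, $j\ge l$, then $\E\rho(x',x)^s\le C\delta_l^s$. If $x'$ consists of $2^l$ independent draws from $P$, then $\E\rho(x',P)^s\le C\delta_l^s$.
\end{lemma}

\begin{proof}
The Chernoff bound for a sample proportion remains valid for sampling without replacement (Hoeffding, 1963, Theorems 1 and 4). The relative entropy between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. So, for one set $A$, the square roots of its proportions in $x'$ and $x$ differ by more than $t$ with probability at most $2\exp(-2^lt^2)$. By Sauer's lemma, $\mathcal A$ has at most $(2^{l+1}+1)^V\le2^{(l+2)V}$ traces on $x$. For $a\ge1$ this gives
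\[
\Pr\{\rho(x',x)>a\epsilon_l\}\le2^{1+(l+2)V}e^{-a^2(V+1)(l+2)}\le2^{-l-1}e^{1-a^2}.
\]
This proves (i), and bounds the $L^s$ norm of $\rho(x',x)$ by $C\epsilon_l$.

A subsample of size $2^l$ can be drawn by repeated halving, so Minkowski's inequality gives the first claim of (ii). For the second, regard $x'$ as the start of an infinite independent sequence. Apply the first claim to its first $2^j$ terms and let $j\to\infty$. The result follows from the Glivenko--Cantelli theorem for VC classes and Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:jack}
Under Assumption~\ref{ass:lip}, $|\Delta_l|\le C\delta_l$ for $l>r$. If $\MD$ is $(r,s)$-smooth at $P$ with constant $B$, and $s\ge1$, then also $|\Delta_l(x)|\le CB\{\rho(x,P)+\delta_l\}^s$ for $l>r$.
\end{lemma}

\begin{proof}
For $l>r$,
\begin{equation}\label{eq:delta}
\Delta_l=\sum_ia_i(S_{l-i}\MD-S_{l-i-1}\MD).
\end{equation}
Lemma~\ref{lem:sub} gives $|S_j\MD(x)-\MD(x)|\le C\delta_j\le C\delta_l$ for $l-r\le j\le l$. This proves the first bound.

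Let $F(Q)=\int f\,\dt Q^{\otimes r}$. On a subsample of size $m=2^j$, $F$ is $m^{-r}$ times a sum over $r$-tuples of indices. Group the tuples by their pattern of coincidences. A pattern with $b\in\{1,\dots,r\}$ distinct indices occurs $m(m-1)\cdots(m-b+1)$ times. The mean of each such term over subsamples depends on $x$ and the pattern, but not on $m$. Hence $S_jF(x)=\phi_x(2^{-j})$ for an ordinary polynomial $\phi_x$ of degree at most $r-1$.

By the choice of the $a_i$, $\sum_ia_i\phi_x(2^it)=\phi_x(0)$ for every $t$. So the right side of \eqref{eq:delta} vanishes when $F$ replaces $\MD$, and we may replace $\MD$ there by $\MD-F$. Finally, $S_j|\MD-F|(x)\le CB\{\rho(x,P)+\delta_j\}^s$ by the triangle inequality and Lemma~\ref{lem:sub}.
\end{proof}

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:lip}, Algorithm~\ref{alg:est} is well defined. Run on any $P$, it stops after an almost surely finite number $N_1$ of calls, and $\E\xi=\MD(P)/W$. If $\MD$ is $(r,s)$-smooth at $P$ with constant $B$, and $s\ge1$, then
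\[
\Pr(N_1>t)\le C(1+B)\,t^{-s/2}(\log t)^{1+s/2},\qquad t\ge2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the probabilities are valid.} By Lemma~\ref{lem:jack}, $w_l\le C\sum_{j>l}\delta_j\le C\delta_l$, with $C$ free of $W$. So a finite $W$ exists. The suprema in \eqref{eq:w} are partial suprema of Borel functions, and hence are universally measurable.

Let $x$ have size $2^{l+1}$, and let $x'$ be a half of $x$ with $\rho(x',x)\le\epsilon_l$. The $\rho$-ball of radius $\delta_l$ about $x'$ contains the ball of radius $\delta_{l+1}$ about $x$, and in particular contains $x$. Therefore
\[
w_l(x')\ge(1+2^{1-l})\Big\{|\Delta_{l+1}(x)|+\frac{w_{l+1}(x)}{1+2^{-l}}\Big\}.
\]
By Lemma~\ref{lem:sub}(i), this applies to a fraction at least $1-2^{-l-1}$ of the halves. Also $(1-2^{-l-1})(1+2^{1-l})\ge1+2^{-l}$ for $l\ge1$. So $\bar w_{l+1}\ge|\Delta_{l+1}|+w_{l+1}$. At stage $r$, the corresponding inequality holds by the choice of $W$.

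\emph{Step 2: the output is unbiased.} Let $c_l$ be the conditional probability of reaching stage $l$, given the ordered draws $u_1,\dots,u_{2^l}$. We claim that its average over all permutations of these draws is $\bar w_l/W$. This is clear for $l=r$. Next, $c_{l+1}=c_lw_l/\bar w_l$, and $w_l/\bar w_l$ is symmetric in the first $2^l$ draws. Averaging $c_{l+1}$ over permutations of those draws gives $w_l/W$. Averaging further over the choice of half gives $\bar w_{l+1}/W$, which proves the claim.

The draws are exchangeable, so $\Pr(N_1>2^l)=\E w_l/W\to0$. In the same way, stage $l$ contributes $\E\Delta_l/W$ to $\E\xi$. These contributions telescope, and Lemma~\ref{lem:sub}(ii) with $\sum_ia_i=1$ gives $W\E\xi=\lim_l\E T_l=\MD(P)$.

\emph{Step 3: the tail.} In \eqref{eq:w}, use the second bound of Lemma~\ref{lem:jack} for $l<j\le sl$, and the first for $j>sl$. This gives
\[
w_l(x)\le CBl\{\rho(x,P)+2\delta_l\}^s+C\sqrt l\,2^{-sl/2}.
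\]
By Lemma~\ref{lem:sub}(ii), $\E w_l\le C(1+B)l^{1+s/2}2^{-sl/2}$.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For an exact sampler, $\Pr_{\bP^z}(\vartheta\in A)=\Pi_{\bP^z}(A)$. Since $J>2s$, the last term in Lemma~\ref{lem:diff} is $o(\epsilon^s)$. Taking $\epsilon=2^{-j}$, we get for all large $j$
\[
\frac cj\le\E_{\bP}\Big[\frac{2^{js}}j\min\{1,(Nj4^{-j})^{J/2}\}\Big].
\]
The sum of the left side over $j$ diverges.

We now bound the sum of the integrands. It vanishes if $N=0$. Otherwise, let $j_*$ be the least $j\ge1$ with $4^j/j\ge N$. Then $j_*\asymp\log(N+2)$ and $4^{j_*}\le CNj_*$. The terms with $j<j_*$ sum to at most $C2^{j_*s}/j_*$. For $j\ge j_*$ we have $Nj4^{-j}\le(j/j_*)4^{j_*-j}$, and since $J>s$ these terms obey the same bound. The sum is therefore at most $CN^{s/2}\{\log(N+2)\}^{s/2-1}$, which must have infinite expectation.

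(ii) Take $\epsilon=t^{-\alpha/s}$, and choose $J$ so large that $J(\alpha/s-1/2)>\alpha$. For $N\le t$, the right side of Lemma~\ref{lem:diff} is $o(t^{-\alpha})$. But $|\D^J\Pi_{\bP^z}(A)|\ge ct^{-\alpha}$. So for large $t$, the error is at least $2^{-J-1}ct^{-\alpha}$ under one of the $\bP^z$. The density ratios of these simulators tend to one uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:est}, a round that proposes $\theta$ succeeds with probability
\[
\exp\Big[2\omega W\Big\{\frac{1-\MD(P_\theta)/W}2-1\Big\}\Big]=e^{-\omega W}e^{-\omega\MD(P_\theta)}\ge e^{-2\omega W}.
\]
So the number of rounds is geometric, and the output has law $\Pi_{\bP}$.

For the cost, generate in advance, for each round $i$, its proposal, its Poisson variable, and infinitely many runs of Algorithm~\ref{alg:est}, with costs $N_{ij}$. Integrating Lemma~\ref{lem:est} over the prior gives $\Pr(N_{ij}>t)\le Ct^{-s/2}(\log t)^{1+s/2}$.

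Let $m=\lceil C'\log t\rceil$ with $C'$ large. Outside an event of probability $O(t^{-s})$, there are at most $m$ rounds and each uses at most $m$ runs. In that case, $N>t$ forces $N_{ij}>t/m^2$ for some $i,j\le m$. A union bound shows that $\Pr(N>t)$ is at most $t^{-s/2}$ times a power of $\log t$, for large $t$.
\end{proof}

\section{Results for Specific Losses}

\subsection{Technical lemmas}

The first lemma passes roughness from the loss to the Gibbs measure.

\begin{lemma}\label{lem:transfer}
Let $J\ge3$, and take a perturbation that vanishes outside a set $A$ with $\pi(A^c)\ge c$. Suppose that, uniformly over $\theta\in A$ and $z=0,\dots,J$,
\begin{equation}\label{eq:form}
\MD(P_\theta^z)=\MD(P_\theta)+a_\theta\epsilon z+a'_\theta\epsilon^2z^2+\kappa_\theta\1\{z=J\}+O(\epsilon^3).
\end{equation}
Here the coefficients may depend on $\epsilon$, with $a_\theta,a'_\theta=O(1)$, and $\kappa_\theta=O(\epsilon)$ has the same sign for all $\theta$. Then $|\D^J\Pi_{\bP^z}(A)|\ge c\int_A|\kappa_\theta|\,\dt\pi-C\epsilon^3$.
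\end{lemma}

\begin{proof}
Keep only the first three terms on the right of \eqref{eq:form}. The resulting posterior probability of $A$ is a smooth function of $\epsilon z$ with bounded derivatives, so its $J$-th difference is $O(\epsilon^J)$. The last term changes each probability by $O(\epsilon^3)$.

The term $\kappa_\theta$ matters only at $z=J$. There it changes the unnormalised mass $I$ of $A$ by at least $c\int_A|\kappa_\theta|\,\dt\pi$. The unnormalised mass $I'$ of $A^c$ is unchanged and bounded below, and both masses are bounded above. So $I/(I+I')$ changes by at least a constant multiple of that amount.
\end{proof}

We now turn to the loss \eqref{eq:wass}. Let $\mathcal A$ consist of the intersections of the cube with at most $2n$ open or closed half-spaces. This is a pointwise measurable VC class. Fix $P=P_\theta$, with density $p$, under Assumption~\ref{ass:reg}. The densities are uniformly bounded. Constants may depend on the data and on the bounds in that assumption, but not on $\theta$.

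Let $g$ maximise $P\psi_g$. Let $V_i\in\mathcal A$ be the set of $u$ for which $i$ is the first index attaining the minimum in $\psi_g(u)$. The slack
\[
\sigma_{ij}(u)=(|u-y_j|^2-g_j)-(|u-y_i|^2-g_i)
\]
is affine, has gradient $2(y_i-y_j)$, and is non-negative on $V_i$. For $v\in\mathbb R^n$, define
\[
R_v(u)=\max_{j\ne i}\{v_j-v_i-\sigma_{ij}(u)\}_+\quad(u\in V_i),\qquad b_i(Q)=\frac1n-Q(V_i).
\]
Then, for every $Q$,
\begin{equation}\label{eq:dual}
Q\psi_{g+v}=Q\psi_g+b(Q)^\top v-QR_v .
\end{equation}
This is concave in $v$, and is unchanged when a constant is added to all coordinates of $v$. Let $\mathbb R_0^n$ be the space of vectors with zero sum.

We have $0\le R_v\le2|v|$, and $R_v$ is $2$-Lipschitz in $v$. It vanishes outside the slabs $\{|\sigma_{ij}|\le2|v|\}$, $i\neq j$, each of which has probability $O(|v|)$. So $PR_v=O(|v|^2)$, and optimality of $g$ gives $P(V_i)=1/n$.

The next lemma is a special case of the regularity theory of Kitagawa et al.\ (2019). We give a direct proof.

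\begin{lemma}\label{lem:geom}
For $i\ne j$, the image under $\sigma_{ij}$ of the restriction of $P$ to $V_i$ has a density $m_{ij}$ with $|m_{ij}(t)-m_{ij}(0)|\le Ct$ on $[0,c]$, and $m_{ij}(0)=m_{ji}(0)$. Define the symmetric matrix $H$ by $v^\top Hv=\sum_{i<j}m_{ij}(0)(v_i-v_j)^2$. Then
\[
PR_v=\tfrac12v^\top Hv+O(|v|^3)\quad(|v|\le c),\qquad c|v|^2\le v^\top Hv\le C|v|^2\quad(v\in\mathbb R^n_0).
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$. Up to a null set, $V_i$ is defined by $\sigma_{ij}\ge0$ and the further constraints $\sigma\ge0$. Here $\sigma$ ranges over the other slacks $\sigma_{ij'}$ and the functions $u_a$ and $1-u_a$ that define the cube.

\emph{Parallel constraints.} Suppose the gradient of such a $\sigma$ is parallel to that of $\sigma_{ij}$. Then $\sigma$ takes a constant value $\zeta$ on the hyperplane $\{\sigma_{ij}=0\}$, and we claim that $|\zeta|\ge c$.

For a face of the cube, this holds because the hyperplane separates $V_i$ from $V_j$, and both have mass $1/n$. If $\sigma=\sigma_{ij'}$, then $y_i,y_j,y_{j'}$ are collinear. On the hyperplane, their three adjusted costs differ by at most $|\zeta|$. The cell of the middle point then lies within distance $C|\zeta|$ of the hyperplane, so $1/n\le C|\zeta|$.

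It follows that parallel constraints stay bounded away from zero on a slab $\{|\sigma_{ij}|\le c\}$.

\emph{The densities.} For $t\ge0$, with integration against surface measure,
\[
m_{ij}(t)=\frac1{2|y_i-y_j|}\int_{\{\sigma_{ij}=t\}}p\prod_\sigma\1\{\sigma\ge0\}.
\]
Translate this hyperplane along its normal from level $0$ to level $t\le c$. The indicators of parallel constraints do not change. Each other indicator changes only on a strip of width $O(t)$, and the sections have bounded diameter. The density changes by $O(t)$. So $|m_{ij}(t)-m_{ij}(0)|\le Ct$. At $t=0$ the integral is over the common face of the two cells, which gives the symmetry.

\emph{The expansion.} On $V_i$, the maximum defining $R_v$ equals the corresponding sum unless two slacks $\sigma_{ij},\sigma_{ij'}$ both lie in $[0,2|v|]$. For small $v$ this is impossible if they are parallel, and otherwise it has probability $O(|v|^2)$. Hence
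\[
PR_v=\sum_{i\ne j}\int_0^\infty(v_j-v_i-t)_+\,m_{ij}(t)\,\dt t+O(|v|^3)=\tfrac12v^\top Hv+O(|v|^3).
\]

\emph{The bounds on $H$.} The upper bound is clear. Choose $\eta$, independent of $\theta$, so that $[\eta,1-\eta]^q$ has mass at least $1-1/(2n)$. Every cell meets this inner cube in volume at least $c$, and $p\ge c$ there.

By the relative isoperimetric inequality, any division of a cube into two parts of volume at least $c$ has an interface whose area is bounded below. Thus $\sum_{i\in I,j\notin I}m_{ij}(0)\ge c$ for every non-empty proper subset $I$ of indices. Given $v\in\mathbb R_0^n$, split its sorted coordinates at their largest gap. That gap is at least $n^{-3/2}|v|$, so $v^\top Hv\ge c|v|^2$.
\end{proof}

In particular, $g$ is unique up to an additive constant. After normalising $g$, the objects above are measurable in $\theta$.

\subsection{The Wasserstein loss}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
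\emph{Step 1: Assumption~\ref{ass:lip}.} The function $\psi_g$ is the sum of $u_1^2,\dots,u_q^2$ and a minimum of $n$ affine functions with gradients $-2y_i$. Each summand has superlevel sets in $\mathcal A$, and its oscillation on the cube is bounded uniformly in $g$. Integrating \eqref{eq:root} over the levels gives $|Q\psi_g-Q'\psi_g|\le C\rho(Q,Q')$ for all $g$, $Q$ and $Q'$. So Assumption~\ref{ass:lip} holds, and the sampler is exact by Theorem~\ref{thm:upper}.

\emph{Step 2: smoothness of order $5/2$.} Let $Q$ be arbitrary and put $\rho=\rho(Q,P)$. By \eqref{eq:root}, $|b(Q)|\le C\rho$.

For $t\ge0$, split $\{R_v>t\}\cap V_i$ according to the first $j$ with $v_j-v_i-\sigma_{ij}>t$. Each piece belongs to $\mathcal A$ and has $P$-mass $O(|v|)$. Integrating the second bound in \eqref{eq:root} over $0\le t\le2|v|$ gives
\[
|QR_v-PR_v|\le C|v|\big(\rho\sqrt{|v|}+\rho^2\big).
\]
Fix a large $M_0$. For small $\rho$ and $|v|\le M_0\rho$, \eqref{eq:dual} and Lemma~\ref{lem:geom} now yield
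\[
Q\psi_{g+v}=Q\psi_g+b(Q)^\top v-\tfrac12v^\top Hv+O(\rho^{5/2}).
\]
On the sphere of radius $M_0\rho$ in $\mathbb R_0^n$, this is below its value at $v=0$. By concavity, the maximum lies inside the sphere. So does $H^{-1}b(Q)$, where $H$ is inverted on $\mathbb R_0^n$. Therefore
\[
\MD(Q)=Q\psi_g+\tfrac12b(Q)^\top H^{-1}b(Q)+O(\rho^{5/2}).
\]
When $\rho$ is not small, the same holds by boundedness. Since $b$ is affine in $Q$, the loss is $(2,5/2)$-smooth at $P_\theta$, uniformly in $\theta$. Theorem~\ref{thm:upper} gives (i).

\emph{Step 3: a perturbation.} Fix $J\ge6$. We move the boundary of the first cell and add a little mass to a thin strip in its path. Let
\[
E=\bigcup_{i\ne1}\big\{u\in V_i:\ (J-1)\epsilon<\sigma_{i1}(u)\le(J-\tfrac12)\epsilon\big\}.
\]
By Lemma~\ref{lem:geom}, $P(E)=H_{11}\epsilon/2+O(\epsilon^2)\asymp\epsilon$. Take $h'=0$ and
\[
h=-n\epsilon\sum_iH_{i1}\1_{V_i}+\sqrt\epsilon\,\{\1_E-P(E)\}.
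\]
The columns of $H$ sum to zero, so $Ph=0$. Also $Ph^2=O(\epsilon^2)$ and $\sup|h|=O(\sqrt\epsilon)$.

Let $e_1$ be the first coordinate vector. For $\dt P^z=(1+zh)\,\dt P$,
\[
b(P^z)=z\epsilon He_1+z\beta,\qquad|\beta|=O(\epsilon^{3/2}),
\]
where $\beta$ does not depend on $z$. For $|v|=O(\epsilon)$,
\[
P^zR_v=\tfrac12v^\top Hv+z\sqrt\epsilon\,P(\1_ER_v)+O(\epsilon^3).
\]
The middle term is $O(\epsilon^{3/2})$-Lipschitz in $v$.

\emph{Step 4: roughness of order $5/2$.} Substitute $v=z\epsilon e_1+v'$ in \eqref{eq:dual}, with $v'\in\mathbb R_0^n$ and $|v'|\le\epsilon$. This gives
\begin{align*}
P^z\psi_{g+v}={}&P\psi_g+zP(h\psi_g)+z^2\big(\tfrac12\epsilon^2H_{11}+\epsilon\beta_1\big)-z\sqrt\epsilon\,P(\1_ER_{z\epsilon e_1})\\
&-\tfrac12v'^\top Hv'+O(\epsilon^{3/2}|v'|)+O(\epsilon^3).
\end{align*}
For small $\epsilon$, the value on the sphere $|v'|=\epsilon$ is below the value at $v'=0$. By concavity, the global maximum lies inside. The maximum of the second line over that ball is $O(\epsilon^3)$. So $\MD(P^z)$ equals the first line up to $O(\epsilon^3)$.

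On $E\cap V_i$, we have $R_{z\epsilon e_1}=(z\epsilon-\sigma_{i1})_+$. This is zero for $z\le J-1$ and lies in $[\epsilon/2,\epsilon]$ for $z=J$. Hence \eqref{eq:form} holds with $-\kappa_\theta\asymp\epsilon^{5/2}$.

Apply this perturbation for $\theta$ in a fixed set $A$ with $0<\pi(A)<1$. By Lemma~\ref{lem:transfer}, the target is $(J,5/2)$-rough at $\bP$ for every $J\ge6$. Theorem~\ref{thm:lower} gives (ii) and (iii).
\end{proof}

\subsection{Maxima of finitely many expectations}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
Let $\mathcal A$ consist of the sets $\{f_j>t\}$. It is a finite union of nested families, and so is a pointwise measurable VC class. By \eqref{eq:root}, $|Pf_j-Qf_j|\le K\rho(P,Q)$ for some $K$. This gives Assumption~\ref{ass:lip}.

Let $j$ attain the maximum at $P_\theta$, and put $\rho=\rho(Q,P_\theta)$. If $\Gamma(\theta)>0$ and $s\ge1$, then
\[
0\le\MD(Q)-Qf_j\le2K\rho\,\1\{2K\rho\ge\Gamma(\theta)\}\le(2K\rho)^s\,\Gamma(\theta)^{1-s}.
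\]
By Assumption~\ref{ass:kink}(i), $\Gamma^{1-s}$ is $\pi$-integrable for $1\le s<2$. Theorem~\ref{thm:upper} gives all moments of order below $1$.

For the lower bound, take $J=5$, $f=f_2-f_1$ and $A=\{\theta\in\Theta_0:\epsilon/2\le-P_\theta f\le\epsilon\}$. For small $\epsilon$, we have $\Gamma(\theta)=-P_\theta f$ on $A$, and $\pi(A)\asymp\epsilon$. On $A$, let $h'_\theta=0$ and
\[
h_\theta=\frac{\Gamma(\theta)}4\cdot\frac{f-P_\theta f}{\Var_{P_\theta}(f)} .
\]
Then $\sup|h_\theta|=O(\epsilon)$ and $P^z_\theta f=\Gamma(\theta)(z/4-1)$. Only $f_1$ and $f_2$ can attain the maximum, so
\[
\MD(P_\theta^z)=P_\theta^zf_1+(P^z_\theta f)_+=\MD(P_\theta)+zP_\theta(h_\theta f_1)+\frac{\Gamma(\theta)}4\1\{z=5\}.
\]
By Lemma~\ref{lem:transfer}, the target is $(5,2)$-rough at $\bP$. Theorem~\ref{thm:lower}(i) gives $\E_{\bP}N=\infty$.
\end{proof}

\subsection{Integral probability metrics}

\begin{proof}[Proof of Theorem~\ref{thm:mmd}]
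\emph{(b) implies (c).} For independent $u,u'\sim Q$, use
\[
k(u,u')-\Pn k(u,\cdot)-\Pn k(u',\cdot)+\iint k\,\dt\Pn\,\dt\Pn .
\]

\emph{(c) implies (a).} Let $W$ bound the absolute value of the estimator. Use the estimator divided by $W$ as $\xi$ in Algorithm~\ref{alg:samp}. The first display in the proof of Theorem~\ref{thm:upper} shows that the sampler is exact. Wald's identity gives $\E_{\bP}N\le4\omega We^{2\omega W}$.

\emph{(a) implies (b).} Let $\mathcal M$ be the space of finitely supported signed measures of total mass zero, with seminorm $\|\mu\|=\sup_{f\in\mathcal F}|\mu f|$. Given $\mu,\mu'\in\mathcal M$, choose data that include every point of both supports. Let $P_\theta=\Pn$ for all $\theta$.

Fix $A$ with $0<\pi(A)<1$. Set $P_\theta^z=\Pn+\epsilon(\mu+z\mu')$ on $A$, and leave the simulator unchanged elsewhere. This is an $(M,\epsilon)$-perturbation for some $M$, and
\[
\Pi_{\bP^z}(A)=\pi(A)-\omega\pi(A)\pi(A^c)\,\epsilon^\gamma\|\mu+z\mu'\|^\gamma+O(\epsilon^{2\gamma}).
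\]
If $\D^5\|\mu+z\mu'\|^\gamma$ were non-zero, the target would be $(5,\gamma)$-rough at $\bP$. Theorem~\ref{thm:lower}(i) would then contradict (a). So this difference vanishes for all $\mu$ and $\mu'$. Replacing $\mu$ by $\mu+j\mu'$, $j\in\mathbb Z$, shows that $z\mapsto\|\mu+z\mu'\|^\gamma$ is a polynomial on $\mathbb Z$.

Take $\mu=0$ and $\|\mu'\|>0$, which is possible because some $f\in\mathcal F$ is not constant. Then $|z|^\gamma$ is a polynomial on $\mathbb Z$, which forces $\gamma=2$.

In general, $\|\mu+z\mu'\|^2/z^2\to\|\mu'\|^2$. So the polynomial has degree at most two, and its $z^2$ coefficient is $\|\mu'\|^2$. Its second difference gives
\[
\|\mu+\mu'\|^2+\|\mu-\mu'\|^2=2\|\mu\|^2+2\|\mu'\|^2 .
\]
By the Jordan--von Neumann theorem, the completion $\mathcal H$ of $\mathcal M$ modulo null vectors is a Hilbert space.

It remains to pass to arbitrary measures. Each $f\in\mathcal F$ defines a functional of norm at most one on $\mathcal H$, represented by a vector $e_f$. By continuity, $\|x\|=\sup_f|\langle e_f,x\rangle|$ on all of $\mathcal H$. So the countably many $e_f$ span a dense subspace, and $\mathcal H$ is separable.

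Fix $o\in\Y$, and let $\Phi(u)\in\mathcal H$ be the point mass at $u$ minus the point mass at $o$. The map $\Phi$ is bounded. It is measurable because $\langle e_f,\Phi(u)\rangle=f(u)-f(o)$, and hence it is Bochner integrable. For all $P$ and $Q$,
\[
\Big\|\int\Phi\,\dt(P-Q)\Big\|=\sup_{f\in\mathcal F}|Pf-Qf|=d_{\mathcal F}(P,Q).
\]
Thus $d_{\mathcal F}$ is the MMD with kernel $k(u,u')=\langle\Phi(u),\Phi(u')\rangle$.
\end{proof}

\end{document}
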